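# How many scenarios determine an efficient set? Multiobjective stochastic optimization with at least one strongly convex objective

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex multiobjective stochastic programs on a compact convex set in $R^n$. Of the $l\ge2$ integrands, $p\ge1$ are strongly convex with an integrable Lipschitz modulus, $q$ are affine and $r$ are merely convex. As soon as $q+r\ge1$, empirical efficient sets need not converge. We ask how many chosen and weighted scenarios reproduce the efficient set within normalized Hausdorff distance $\varepsilon$, in the worst case over problems and distributions. For fixed $l$, sufficiently large $n$ and sufficiently small $\varepsilon$, we determine this number up to constant factors, apart from a factor $(\log^*n)^2$ for two triples $(p,q,r)$. It is finite exactly when $r=0$ or $q+r=1$. Its order is $n\varepsilon^{-l}$ for $q=0$, $r=1$, and $n\varepsilon^{-2}\log(1/\varepsilon)$ for $q\ge2$, $r=0$. With few objectives, fractional powers of the dimension appear: two strongly convex objectives need order $\min\{n^{5/6}\varepsilon^{-1},\varepsilon^{-2}\}$ scenarios. Only first moments are assumed.

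**Keywords** Stochastic multiobjective optimization · Efficient set · Strong convexity · Scenario reduction · Partial colouring

**Mathematics Subject Classification** 90C15 · 90C29

## 1 Introduction

Let $\xi$ be a random vector with distribution $F$ and values in a Borel set $Z\subset R^s$. Let $X\subset R^n$ be nonempty, compact and convex, and let $l\ge2$. We study the problem

$$\text{Find}\quad \min \mathsf E_F\, g_i(x,\xi),\quad i=1,\dots,l,\qquad x\in X. \tag{1}$$

Its set of efficient points is denoted by $\mathcal X(F)$, the Euclidean norm by $|\cdot|$, and the Hausdorff distance by $\Delta$. In computations $F$ is replaced by a distribution $G$ with finitely many atoms, called scenarios, and $\Delta[\mathcal X(F),\mathcal X(G)]$ should be small.

Kaňková (2016) takes for $G$ the empirical distribution of $N$ observations and assumes that all integrands are strongly convex. She states the rates $N^{-\beta}$, $\beta<1/4$, for exponential tails, and slower rates for heavy tails. Her applications contain objectives that are not strongly convex. Her Sect. 5 suggests that one strongly convex objective is enough, and her Sect. 6 leaves this case, and that of linear objectives, for further research.

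For sampling, one strongly convex objective is not enough. Take $X=[-1,1]$, $g_1=x^2$, $g_2=zx$, and $\xi$ uniform on $[-1,1]$. Then $\mathcal X(F)=\{0\}$, while $\mathcal X(G)$ is $[0,1]$ or $[-1,0]$ for every $G$ with nonzero mean. The empirical error thus equals 1 almost surely, for every $N$. It remains to ask what can be achieved by *choosing* the scenarios and their probabilities.

We say that (1) has *type* $(p,q,r)$, where $p\ge1$ and $p+q+r=l$, if the following assumptions hold.

- **A.1** Every $g_i(x,z)$ is finite and convex in $x$ on a fixed open convex set containing $X$. For each such $x$ it is Borel and $F$-integrable in $z$.
- **A.2** For $i\le p$, the function $g_i(x,z)-\rho|x|^2$ is convex on $X$, where $\rho>0$. Moreover, $g_i(\cdot,z)$ is Lipschitz on $X$ with constant $\kappa(z)$, where $\mathsf E_F\kappa(\xi)\le L$ and $L>0$.
- **A.3** For $p<i\le p+q$, the function $g_i(\cdot,z)$ is affine.

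Let $\mathcal N(n,\varepsilon)$ be the least $N$ such that every problem of the given type in $R^n$ admits a distribution $G$ with at most $N$ atoms in $Z$ and

$$\Delta[\mathcal X(F),\mathcal X(G)]\le \varepsilon L/\rho .$$

For $r=0$ and $q\le1$ put $k=p-1+2q$. We prove that $\mathcal N(n,\varepsilon)$ has the following order for $n\ge n_0$ and $\varepsilon\le\varepsilon_0$. The thresholds $n_0,\varepsilon_0$ and the implied constants depend only on $l$.

| Type | Order of $\mathcal N(n,\varepsilon)$ |
|---|---|
| $r\ge1,\ q+r\ge2$ | $\infty$ |
| $r=1,\ q=0$ | $n\varepsilon^{-l}$ |
| $r=0,\ q\ge2$ | $n\varepsilon^{-2}\log(1/\varepsilon)$ |
| $r=0,\ q=0,\ k=1$ | $\min\{n^{5/6}\varepsilon^{-1},\varepsilon^{-2}\}$ |
| $r=0,\ q\le1,\ k=2$ | $qn+\min\{n^{3/4}\varepsilon^{-3/2},\varepsilon^{-2}\}$ |
| $r=0,\ q\le1,\ k=3$ | $qn+\min\{n^{7/10}\varepsilon^{-9/5},\varepsilon^{-2}\}$ |
| $r=0,\ q\le1,\ k=4$ | $qn+\varepsilon^{-2}$, up to a factor $(\log^*n)^2$ |
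| $r=0,\ q\le1,\ k\ge5$ | $qn+\varepsilon^{-2}\log(1/\varepsilon)$ |

Here $\log^*$ is the iterated logarithm, taken to be at least 1. The bounds involve neither $s$ nor any moment of order greater than one. They are existence results, and the choice of $G$ uses $F$, which may for instance be a large data set.

Consistency of empirical efficient sets under strict convexity was proved by Bonnel and Collonge (2014). Súkeník and Lampert (2022) exhibit spurious empirical efficient points. Wegel et al. (2025) allow a single strongly convex objective, with estimates that depend on its weight. Scenario reduction is usually based on probability metrics (Pflug 2001; Dupačová et al. 2003) or on a single objective (Bertsimas and Mundru 2023). Weighted data selection for one convex objective is studied by Hanneke et al. (2025). We know of no published bound for a whole efficient set when $q+r\ge1$, and of no published bounds matching in both $n$ and $\varepsilon$ when $q+r=0$.

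Several ideas are borrowed. Reducing a measure by repeated partial colouring comes from the approximation of zonoids (Matoušek 1996; Siegel 2023); see also Reis and Rothvoss (2022). Splitting a convex integrand into a tangent and a nonnegative remainder of small mean follows Carmon et al. (2023). Our examples place independent convex bumps at points in convex position, as in Feldman (2016). Long regularization paths appear in Bolte and Pauwels (2022).

Section 2 contains auxiliary assertions. Section 3 develops a reduction step and a construction of examples. The theorems are proved in Sect. 4, applied in Sect. 5 and discussed in Sect. 6.

## 2 Definitions and auxiliary assertions

The letters $C,c$ denote positive constants depending only on $l$, and $\asymp$ means equality up to such factors. For a finitely supported distribution $P$ we write $P_z$ for its masses and $Pv$ for the mean of $v$.

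By rescaling we assume $\rho=L=1$ and $0\in X$, except in the lower bound examples, where $\rho=1$ and $L\le C$. Along a segment of length $d$ the slope of $g_1(\cdot,z)$ increases by at least $2d$. Hence $\operatorname{diam}X\le\kappa(z)$ for all $z$, and so $\operatorname{diam}X\le1$.

### 2.1 Deterministic multiobjective problems

A *weight* is a pair $\lambda=(\mu,\tau)$, with $\mu$ in the unit simplex of $R^p$ and $\tau\in[0,\infty)^{q+r}$. Put

$$g_\mu=\sum_{i\le p}\mu_ig_i,\qquad f^F_\lambda=\mathsf E_F\Big[g_\mu+\sum_i\tau_ig_{p+i}\Big].$$

Let $x^F(\lambda)$ be the unique minimizer of $f^F_\lambda$ on $X$, and put

$$\mathsf D(F,G)=\sup_\lambda|x^F(\lambda)-x^G(\lambda)|.$$

If $x_0$ minimizes $f^F_\lambda$ on a convex subset of $X$, then on that subset

$$f^F_\lambda(x)\ge f^F_\lambda(x_0)+|x-x_0|^2. \tag{2}$$

**Proposition 1** *Under A.1 and A.2 the following hold.*

1. *The points $x^F(\lambda)$ with all weights positive form a dense subset of $\mathcal X(F)$. Hence $\Delta[\mathcal X(F),\mathcal X(G)]\le\mathsf D(F,G)$.*
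2. *$|x^F(\mu,\tau)-x^F(\mu',\tau)|\le\|\mu-\mu'\|_1/2$.*
3. *Let $q+r=1$, fix $\mu$, and write $x_\tau=x^F(\mu,\tau)$, $f_\mu=\mathsf E_Fg_\mu$, $f_l=\mathsf E_Fg_l$. Then $x_\tau$ is continuous, $f_l(x_\tau)$ is nonincreasing, and*
$$|x-x_\tau|^2\le f_\mu(x)-f_\mu(x_\tau)\quad\text{if }x\in X,\ f_l(x)\le f_l(x_\tau). \tag{3}$$
*In particular, $f_\mu(x_\tau)$ is nondecreasing. It varies by at most 1.*

*Proof* The points in 1 are the properly efficient points, and their values are dense among the efficient values (Geoffrion 1968; Ehrgott 2005). If their values converge to that of an efficient point $x$, every cluster point $x'$ has the same value as $x$. Then $x'=x$, since otherwise the midpoint would dominate $x$.

Adding (2) for two weights gives assertion 2 and the monotonicity of $f_l(x_\tau)$. Inequality (3) follows directly from (2). Continuity follows from compactness and uniqueness. □

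### 2.2 Reduction of measures

**Proposition 2** (Richter 1957) *Given $K$ integrable functions on a probability space, there is a distribution with at most $K+1$ atoms under which they have the same means. The atoms can be taken in any set of full measure.*

Below, $\Gamma$ denotes a standard Gaussian vector.

**Proposition 3** *Let $P$ have $N\ge C$ atoms, let $P\kappa\le1$, and put $I=\{z:P_z\kappa(z)\le2/N\}$. Let $S_\nu$ be finitely many seminorms on $R^I$ with $S_\nu\le\beta_\nu|\cdot|$, and let $\theta_\nu\ge1$ satisfy $\sum_\nu e^{-\theta_\nu^2/2}\le CN$. Let at most $N/8-2$ functions of $z$ be given.*

*Then there is $\chi\in[-1,1]^I$, extended by zero outside $I$, such that $Q_z=(1+\chi_z)P_z$ is a distribution with at most $7N/8$ atoms, $Q$ preserves the means of $\kappa$ and of the given functions, and*

$$S_\nu(\chi)\le C'\big(\mathsf ES_\nu(\Gamma)+\theta_\nu\beta_\nu\big)\quad\text{for all }\nu .$$

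*Here $C'$ depends only on $C$.*

*Proof* We have $|I|\ge N/2$. By Gaussian concentration, the symmetric convex set $\{S_\nu\le\mathsf ES_\nu(\Gamma)+\theta_\nu\beta_\nu\}$ has Gaussian measure at least $1-e^{-\theta_\nu^2/2}\ge\exp(-2e^{-\theta_\nu^2/2})$. Symmetric convex sets are positively correlated (Royen 2014). The intersection $\mathcal K$ of these sets therefore has measure at least $e^{-4C|I|}$.

Theorem 6 of Reis and Rothvoss (2020) gives the following. If a symmetric convex set $\mathcal K\subset R^I$ has Gaussian measure at least $e^{-\alpha|I|}$, then every subspace of dimension at least $3|I|/4$ contains a point of $C_\alpha\mathcal K\cap[-1,1]^I$ with at least $|I|/2$ coordinates equal to $\pm1$.

Apply this to the subspace that preserves the total mass and the required means. After changing the sign of $\chi$ if necessary, at least $N/8$ coordinates equal $-1$. □

The next estimate is the source of the fractional powers of $n$. Its proof adapts the shift argument for the dual Sudakov inequality (Ledoux and Talagrand 1991) to a log-concave measure of the kind used by Jambulapati et al. (2023).

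**Proposition 4** *Let $\mathsf U$ be a matrix whose rows lie in the unit ball of $R^m$, let $\theta>0$, and let $Y=\{y:|y|\le1,\ \|\mathsf Uy\|_1\le\theta\}$. Then*

$$\mathsf E\sup_{y\in Y}\langle\Gamma,\mathsf Uy\rangle\le Cm^{1/4}\sqrt\theta .$$

*Proof* For $t\ge1$ let $W$ have density proportional to $\exp(-t|y|^2-t\|\mathsf Uy\|_1/\theta)$. Integration by parts gives $\mathsf E\|\mathsf UW\|_1\le m\theta/t$.

For each row $u$, the variance inequality of Brascamp and Lieb (1976) gives $\mathsf E\langle u,W\rangle^2\le1/(2t)$. By log-concavity (Borell 1974), $\mathsf E|\langle u,W\rangle|^\nu\le C(\mathsf E|\langle u,W\rangle|)^\nu$ for $\nu\in\{2,4\}$. Summing over the rows,

$$\mathsf E\|\mathsf UW\|_\nu^\nu\le Ct^{-(\nu-1)/2}\,m\theta/t=:R^\nu/2 .$$

Thus $B=\{y:\|\mathsf Uy\|_\nu\le R\}$ has probability at least $1/2$.

For $y\in Y$, the density at $y+b$ is at least $e^{-2t-2t\langle y,b\rangle}$ times the density at $b$. By symmetry and Jensen's inequality, $y+B$ has probability at least $e^{-2t}/2$. A maximal disjoint family of such translates shows that $Y$ is covered by at most $2e^{2t}$ sets $y+2B$ with $y\in Y$. For $y'\in Y\cap(y+2B)$, Hölder's inequality yields

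$$|\mathsf U(y-y')|^2\le(2\theta)^{\frac{\nu-2}{\nu-1}}(2R)^{\frac\nu{\nu-1}}\le C\theta\,t^{-1/2}(m/t)^{\frac1{\nu-1}} .$$

Use $\nu=4$ for $t\le m$ and $\nu=2$ for $t>m$. The diameter of $\mathsf UY$ is at most $2\sqrt\theta$, so Dudley's entropy bound is at most

$$C\sqrt\theta+C\sqrt\theta\,m^{1/4}\sum_{t=1,2,4,\dots}\min\{(t/m)^{1/12},(m/t)^{1/4}\}\le Cm^{1/4}\sqrt\theta.\qquad\square$$

### 2.3 Arrays that resist reduction

An *array* consists of the uniform distribution $P$ on $T$ scenarios and functions $\zeta_1,\dots,\zeta_M$, each of whose values is zero or a coordinate unit vector of $R^{n'}$. For a distribution $Q$ on the same scenarios put

$$\sigma_m=\|P\zeta_m\|_1+\|Q\zeta_m\|_1\le2.$$

**Proposition 5** *There is an absolute constant $K\ge1$ with the following properties.*

1. *For positive integers $n',b$ and $M\ge Kb$, there is an array with $n'M/(2K)\le T\le n'M$ in which each scenario has at most $Kb$ nonzero values $\zeta_m(z)$. For every $Q$ with at most $T/8$ atoms there is an $m$ such that $\sigma_m\le256Kb/M$ and at least $n'/32$ coordinates of $(Q-P)\zeta_m$ have modulus at least $\sqrt b/(6n'M)$.*
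2. *If $3\le\theta\le\sqrt N/2$ and $M\ge KNe^{5\theta^2}$, there is an array with $n'=1$ such that $\max_m|(Q-P)\zeta_m|\ge\theta/(4\sqrt N)$ for every $Q$ with at most $N$ atoms.*

*Proof* 1. For $v\in R^b$ and a random sign vector $\chi$, the Paley–Zygmund inequality gives $|\langle\chi,v\rangle|\ge|v|/2$ with probability at least $3/16$. These events are unions of two half-spaces, so they have VC dimension $O(b)$. By the uniform law of large numbers for VC classes (Vershynin 2018, Sect. 8.3), for a large even $K$ there is a list of $Kb/2$ sign vectors of which at least $1/8$ lie in each event.

Take the positive and the negative support of each vector. This gives $Kb$ subsets of $\{1,\dots,b\}$ such that, for every $v$, at least $1/16$ of them carry a sum of $v$ of modulus at least $|v|/4$.

Form $W=\lfloor M/(Kb)\rfloor$ groups of $Kb$ indices $m$, and assign these subsets to the members of each group. Put $\zeta_m=0$ for the unused indices. Each pair (group, coordinate $i$) receives its own block of $b$ scenarios, so $T=Wn'b$. The $i$-th coordinate of $\zeta_m$ is the indicator of the subset assigned to $m$, inside the block of its group and of $i$.

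At least $3/4$ of the blocks contain at most $b/2$ atoms of $Q$. On such a block $Q-P$ has Euclidean norm at least $\sqrt{b/2}/T$. Hence at least $3/64$ of the used pairs $(m,i)$ have discrepancy at least $\sqrt b/(6T)$. The average of $\sigma_m$ over the used indices is at most $2/W$, so at most $1/64$ of them have $\sigma_m>128/W$. Averaging over the others gives the required $m$.

2. Take $T=2N$. The vector $v=Q-P$ has $N$ coordinates equal to $-1/T$. A sum of $N$ random signs is at least $\theta\sqrt N$ with probability at least $e^{-9\theta^2/2}$ (Klein and Young 2015; see Reis and Rothvoss 2022, Lemma 11). By symmetry of the remaining terms, the half-space $\langle\chi,v\rangle\ge\theta/(2\sqrt N)$ has probability at least $\alpha=e^{-9\theta^2/2}/2$.

By the $\varepsilon$-net theorem (Matoušek 2002, Sect. 10.2), some $O(T\alpha^{-1}\log(1/\alpha))$ sign vectors meet every half-space of probability at least $\alpha$. For large $K$ this number is at most $M$. Take $\zeta_m=(1+\chi^m)/2$ for these vectors $\chi^m$, and use $\sum_zv_z=0$. □

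## 3 Multiobjective stochastic programming problems: problem analysis

### 3.1 One reduction step

In this subsection $r=0$, $q\le1$, $k=p-1+2q$, and $P$ is finitely supported with $P\kappa\le1$. If $q=0$, we read $\tau=0$ throughout. Write

$$\tilde g_i=g_i-|x|^2\ \ (i\le p),\qquad \phi_\tau=|x|^2+\tau Pg_l,\qquad f^P_\lambda=\phi_\tau+P\tilde g_\mu .$$

A *$\delta$-model at $\lambda$* is a function $A(x,z)$, affine in $x$, such that on $X$

$$A\le\tilde g_\mu,\qquad \phi_\tau+PA\ge\min_Xf^P_\lambda-\delta. \tag{4}$$

**Proposition 6** *Fix $\bar\tau<\infty$. For each $\delta\in(0,1]$ the weights with $\tau\le\bar\tau$ can be partitioned into cells so that the following hold.*

1. *Each cell has a list of at most $2p$ functions $v(z)\in R^n$ with $|v|\le3\kappa$. Every weight in the cell has a $\delta$-model whose gradient is a convex combination of them, with coefficients independent of $z$.*
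2. *For $\delta'\le\delta$, the common refinement of the two partitions has at most $C(\delta')^{-k/2}$ cells.*

*Proof* Put $h=\sqrt{\delta/5}$. Cut the simplex by a dyadic grid into at most $Ch^{1-p}$ pieces of $\ell_1$-diameter at most $h$, and choose $\mu_0$ in each piece. If $q=1$, use Proposition 1 to cut $[0,\bar\tau]$ into at most $h^{-2}+1$ intervals on which $Pg_{\mu_0}(x^P(\mu_0,\tau))$ increases by at most $h^2$. The cells are the resulting products. Dyadic pieces are nested, and superposing two interval partitions at most adds their sizes. This proves assertion 2.

Consider a cell with interval $[\tau_0,\tau_1]$, and put $x_\nu=x^P(\mu_0,\tau_\nu)$ for $\nu=0,1$. Each $\tilde g_i(\cdot,z)$ extends from $X$ to a convex $3\kappa(z)$-Lipschitz function on $R^n$. By the optimality conditions it has a tangent $A_i^\nu$ at $x_\nu$ such that $x_\nu$ minimizes $\phi_{\tau_\nu}+PA^\nu_{\mu_0}$ on $X$, where $A^\nu_\mu=\sum_i\mu_iA_i^\nu$. For $\mu$ in the piece and $x\in X$, therefore,

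$$\phi_{\tau_\nu}(x)+PA^\nu_\mu(x)\ge f^P_{(\mu,\tau_\nu)}(x_\nu)+|x-x_\nu|^2-3h|x-x_\nu|\ge f^P_{(\mu,\tau_\nu)}(x_\nu)-3h^2 .$$

By (3), $|x_1-x_0|\le h$, so $Pg_\mu(x_1)-Pg_\mu(x_0)\le2h^2$. Also $Pg_l(x_1)\le Pg_l(x_0)$. For both values of $\nu$, the last lower bound is thus at least $f^P_{(\mu,\tau_\nu)}(x_1)-5h^2$. Consequently, if $\tau=(1-\alpha)\tau_0+\alpha\tau_1$, then $(1-\alpha)A^0_\mu+\alpha A^1_\mu$ satisfies (4). □

**Proposition 7** *There are constants $c_0,c_1\in(0,1)$ with the following property. Let $P$ have $N\ge C(1+qn)$ atoms, and let $d>0$. Let $N^{-2/k}\le\delta_0\le1$ and $0<\delta_{j+1}\le\delta_j/4$, and let $J$ be the first index with $\delta_J\le d^2/5$. Put $\iota=0$ if $n\delta_0^{-k/2}\le c_0N$, and $\iota=1$ otherwise. Suppose that*

$$\iota d+\sum_{j<J}\Big(\min\{d,\,n^{1/4}\sqrt{d\delta_j}\}+\sqrt{d\min\{d,\delta_j\}\log(\delta_0/\delta_{j+1})}\Big)\le c_1d^2\sqrt N. \tag{5}$$

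*Then some $Q$ with at most $7N/8$ atoms satisfies $Q\kappa=P\kappa$ and $\mathsf D(P,Q)\le d$.*

*Proof* It suffices to treat weights with $\tau\le\bar\tau$. Indeed, $x^Q(\lambda)$ is continuous in $Q$, so we may then take a cluster point of the distributions obtained as $\bar\tau\to\infty$. Put $\eta=d^2/5$, and use the partitions of Proposition 6 at the levels $\delta_0,\dots,\delta_J$.

*Choice of $Q$.* Consider intersecting cells at levels $j$ and $j+1$. Concatenate their lists into one vector $V(z)$, of dimension at most $4pn$, and put

$$Y=\{y:|y|\le2d,\ P|\langle V,y\rangle|\le\delta_j\},$$

$$S(\chi)=\sup_{y\in Y}\Big|\sum_{z\in I}\chi_zP_z\langle V(z),y\rangle\Big|+\sup_{y\in Y}\Big|\sum_{z\in I}\chi_zP_z|\langle V(z),y\rangle|\Big| .$$

Here $I$ is as in Proposition 3, so $|P_zV(z)|\le C/N$ on $I$. By the Sudakov–Fernique comparison, the Gaussian mean of the second supremum is at most twice that of the first. The Cauchy–Schwarz inequality and Proposition 4 give

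$$\mathsf ES(\Gamma)\le\frac C{\sqrt N}\min\{d,n^{1/4}\sqrt{d\delta_j}\},\qquad S(\chi)\le C\sqrt{\frac{d\min\{d,\delta_j\}}N}\,|\chi| .$$

Assign to this seminorm $\theta^2=(k+2)\log(\delta_0/\delta_{j+1})$. The sum of $e^{-\theta^2/2}$ over all pairs and levels is at most $C\delta_0^{-k/2}\le CN$.

We preserve the mean gradient of the affine objective, if there is one. If $\iota=0$, we also preserve the means of all lists at level 0, which takes at most $Cc_0N$ conditions. If $\iota=1$, we instead add the seminorm $d|\sum_{z\in I}\chi_zP_zv(z)|$, with $\theta=1$, for each of the at most $CN$ functions $v$ in these lists. Its Gaussian mean and its Lipschitz constant are at most $Cd/\sqrt N$. For small $c_0$, Proposition 3 applies and gives $Q\le2P$.

Fix $\lambda$, and let $A_j$ be its $\delta_j$-model, with gradient $s_j(z)$. For $|y|\le d$ put $\psi_j=\langle s_{j+1}-s_j,y\rangle$. Then $\psi_j=\langle V,y'\rangle$ with $|y'|\le2d$, and $y'/(1+P|\psi_j|/\delta_j)\in Y$. Hence

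$$|(Q-P)\langle s_0,y\rangle|\le\gamma,\qquad |(Q-P)\psi_j|+\big|(Q-P)|\psi_j|\big|\le\gamma_j\Big(1+\frac{P|\psi_j|}{\delta_j}\Big). \tag{6}$$

Here $\gamma,\gamma_j$ are the bounds from Proposition 3, with $\gamma=0$ if $\iota=0$. By (5), $\gamma+\sum_j\gamma_j\le\eta/100$ when $c_1$ is small.

*Stability of the minimizer.* Put $x_0=x^P(\lambda)$ and suppose $|x^Q(\lambda)-x_0|>d$. Let $x$ be the point of the segment between them at distance $d$ from $x_0$. It minimizes $f^Q_\lambda$ on $[x_0,x]$, so (2) gives

$$f^Q_\lambda(x)-f^Q_\lambda(x_0)\le-d^2. \tag{7}$$

Put $y=x-x_0$, $\Xi=\max_j|(Q-P)\langle s_j,y\rangle|$ and $D_j=\tilde g_\mu-A_j\ge0$. By (4),

$$QD_j(x_0)\le2PD_j(x_0)\le2\delta_j,\qquad \phi_\tau(x)-\phi_\tau(x_0)+P\langle s_j,y\rangle\ge-\delta_j .$$

The left side of (7) equals $\phi_\tau(x)-\phi_\tau(x_0)+Q\langle s_j,y\rangle+QD_j(x)-QD_j(x_0)$. It follows that

$$d^2+QD_j(x)\le3\delta_j+\Xi,\qquad j\le J. \tag{8}$$

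Since $\psi_j=D_j(x)-D_{j+1}(x)-D_j(x_0)+D_{j+1}(x_0)$, we get $Q|\psi_j|\le10\delta_j+2\Xi$. For $j<J$ we have $\delta_j>\eta$, so $\gamma_j/\delta_j\le1/100$. The bound on $|\psi_j|$ in (6) then gives

$$\delta_j+P|\psi_j|\le2(\delta_j+Q|\psi_j|)\le22\delta_j+4\Xi .$$

Now sum the bounds on $\psi_j$ in (6). This yields $\Xi\le(\eta/100)(22+4\Xi/\eta)$, so $\Xi\le\eta$. But (8) with $j=J$ then gives $5\eta\le4\eta$, a contradiction. □

### 3.2 From arrays to optimization problems

Our examples have variables $x=(y,t)$ and $X=Y\times[-a,a]^{n'}$. The true distribution $P$ is uniform on a finite set $Z$. For a function $H$ write

$$H^\sharp(y,t,z)=H(y,t,z)+PH(y,-t,\cdot).$$

All expected objectives under $P$ will be even in $t$. By uniqueness of minimizers and Proposition 1, $\mathcal X(P)\subset\{t=0\}$. Therefore

$$\Delta[\mathcal X(P),\mathcal X(Q)]\ge|t|\quad\text{for every }(y,t)\in\mathcal X(Q). \tag{9}$$

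An example in dimension less than $n$ is embedded in $R^n$.

**Proposition 8** *Let an array be given. Let $U_1,\dots,U_M\in R^{n_1}$ have norms at most $R$ and mutual distances at least $h\in(0,1]$. Suppose that*

$$0<a\le h^{4/3},\qquad a\sqrt{n'}\le1,\qquad 0\le a\bar\sigma\le Rh^2 .$$

*Then there are a compact convex set $Y$ of points $y=(U,w)\in R^{3n_1}$, a number $B>0$, and an integrand $g$ that is strongly convex with $\rho=1$, such that the following hold.*

1. *$Pg$ is even in $t$. The number $B$ and the Lipschitz constant of $g$ are bounded in terms of $R$ and $n_1$.*
2. *If $\sigma_m\le\bar\sigma$, the minimizer of $Qg-6B\langle U_m,U\rangle$ has $U=U_m$ and*
$$|t_i|=\min\{a,\ |(Q-P)\zeta_{mi}|/2\},\qquad i\le n'. \tag{10}$$

*Proof* We may assume $\bar\sigma\le2$. Wind each coordinate $u$ of $U_m$ around a circle by the map $u\mapsto\sqrt a\,(\cos(u/\sqrt a),\sin(u/\sqrt a))$. This gives $w_m\in R^{2n_1}$ with $|w_m|^2=n_1a$. Put

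$$y_m=(U_m,w_m),\qquad Y=\{|U|\le R,\ |w|^2\le n_1a\},\qquad \pi_m(y)=16h^{-2}\langle w_m,w_m-w\rangle .$$

Then $\pi_m\ge0$ on $Y$, and $a|\nabla\pi_m|\le16\sqrt{n_1}$.

Let $m\ne m'$ and $\varrho=|U_m-U_{m'}|$. We have $|w_m-w_{m'}|\le\varrho$, and $|w_m-w_{m'}|\ge\varrho/2$ if $\varrho^2\le a$. Since $\pi_{m'}(y_m)=8h^{-2}|w_m-w_{m'}|^2$, it follows that

$$\pi_{m'}(y_m)\le8\varrho^2/h^2,\qquad\text{and}\qquad\pi_{m'}(y_m)\ge2\ \text{ if }\varrho^2\le a. \tag{11}$$

Put $B=2+8R$ and $\alpha_m(y)=B(2\langle U_m,U\rangle-|U_m|^2)$, so that $\alpha_m(y_m)-\alpha_{m'}(y_m)=B\varrho^2$. Define

$$H=\max_m\Big\{\alpha_m(y)+\sum_i\zeta_{mi}(z)\big(t_i+a-a\pi_m(y)\big)\Big\},$$

$$\Psi=\max_m\big\{\alpha_m(y)+|y-y_m|^2+a\bar\sigma\pi_m(y)\big\},\qquad g=H^\sharp+\Psi+|t|^2 .$$

Assertion 1 and strong convexity follow from these formulas.

At $y=y_m$, the $m$-th term of either maximum is at least $\alpha_m(y_m)$. By (11), every other term is at most $\alpha_m(y_m)$. Keeping only the $m$-th terms gives

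$$Qg-3\alpha_m(y)\ge|y-y_m|^2+a(\bar\sigma-\sigma_m)\pi_m(y)+a\sigma_m+\langle(Q-P)\zeta_m,t\rangle+|t|^2,$$

with equality at $y=y_m$. This proves assertion 2. □

## 4 Multiobjective stochastic programming problems: the number of scenarios

Throughout this section $p\ge1$, $l\ge2$, and A.1–A.3 hold. Every upper bound is proved for the stronger distance $\mathsf D$.

**Theorem 1** *If $r\ge1$ and $q+r\ge2$, then $\mathcal N(n,\varepsilon)=\infty$ for $n\ge3$ and $\varepsilon\le1/4$.*

*Proof* Let $P$ be uniform on $\{1,\dots,M\}$. Let $Y\subset R^2$ be the convex hull of the points $y_m=(m/M,m^2/M^2)$, and let $t\in[-1,1]$. The affine function

$$\pi_m(y)=M^2y^{(2)}-2mMy^{(1)}+m^2$$

satisfies $\pi_m(y_{m'})=(m-m')^2$. Put $H(y,t,m)=(t+1-2\pi_m(y))_+$ and

$$g_i=|x|^2\ \ (i\le p),\qquad g_{p+1}=-y^{(1)},\qquad g_l=H^\sharp+Ry^{(2)}.$$

Any other objectives are zero. We may take $L=2\sqrt3<4$.

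Suppose $Q$ omits scenario $m$. Up to a constant, $Qg_l+(2Rm/M)g_{p+1}$ equals $QH^\sharp+R\pi_m/M^2$. On the polygon $Y$, the function $\pi_m$ is at least a positive multiple of $|y-y_m|$. So for $R$ large, independently of $Q$ and $m$, every minimizer has $y=y_m$. There $QH^\sharp=(1-t)/M$.

Thus $(y_m,1)$ is the unique minimizer, and it is efficient. By (9) the error is at least 1. All $M$ scenarios are therefore needed, and $M$ is arbitrary. □

**Theorem 2** *If $r=1$ and $q=0$, then $\mathcal N(n,\varepsilon)\asymp n\varepsilon^{-l}$ for $n\ge l$ and $\varepsilon\le\varepsilon_0$.*

*Proof* *Upper bound.* Let $\mu$ run through an $\ell_1$-net of the simplex with mesh $\varepsilon$ and at most $C\varepsilon^{1-p}$ points. Use the notation of Proposition 1, and let $x_\infty$ be a cluster point of $x_\tau$ as $\tau\to\infty$. It minimizes $f_l$, and $f_\mu(x_\infty)=\sup_\tau f_\mu(x_\tau)$. Choose nodes

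$$0=\tau_0<\dots<\tau_J=\infty,\qquad J\le\varepsilon^{-2}+1,$$

between which $f_\mu(x_\tau)$ increases by at most $\varepsilon^2$.

At each node, optimality of $x_{\tau_j}$ is certified by a subgradient of $f_\mu+\tau_jf_l$, or of $f_l$ when $j=J$. Under A.1 this subgradient is the mean of an integrable selection of subgradients of the integrand (Shapiro et al. 2009, Chap. 7). By Proposition 2, some $G$ with at most $Cn\varepsilon^{-p-1}$ atoms preserves the means of all these selections, of all $g_\mu(x_{\tau_j},\cdot)$, and of $\kappa$.

The nodes thus keep their optimality and their $f_\mu$-values under $G$. Let $\tau_j\le\tau<\tau_{j+1}$. Applying (3) twice gives, under either distribution,

$$|x_\tau-x_{\tau_j}|^2\le f_\mu(x_\tau)-f_\mu(x_{\tau_j})\le f_\mu(x_{\tau_{j+1}})-f_\mu(x_{\tau_j})\le\varepsilon^2 .$$

With assertion 2 of Proposition 1 this gives $\mathsf D(F,G)\le3\varepsilon$.

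*Lower bound.* Let $1/h$ be an integer, and let $y=(u,w)\in[0,1]^{p-1}\times[1,p+1]$. The index $m$ runs over the $M=h^{-l}$ pairs consisting of a grid point $u_m\in\{h,2h,\dots,1\}^{p-1}$ and a level $j_m\in\{1,\dots,h^{-2}\}$. Put

$$w_m=1+|u_m|^2+j_mh^2,\qquad y_m=(u_m,w_m),\qquad \pi_m(y)=w-w_m-2\langle u_m,u-u_m\rangle .$$

Then $\pi_m(y_{m'})=|u_m-u_{m'}|^2+(j_{m'}-j_m)h^2$. This is at least $h^2$ if $m'\ne m$ and $j_{m'}\ge j_m$. Let $Y_j$ be the convex hull of the points of level at least $j$.

Put $n'=n-p$ and $a=h/(4\sqrt{n'})$. The scenarios are the $T=Mn'$ pairs $z=(m,i)$. Define

$$H_j(y,t,(m,i))=\mathbf 1_{\{j_m=j\}}\,2aT\big(t_i+a-2a\pi_m(y)/h^2\big)_+,$$

$$E_j=H_j^\sharp+R\operatorname{dist}(y,Y_j),\qquad g_l=\sum_j\omega^jE_j .$$

We first take $R$ large and then $\omega>0$ small. For $i\le p$ put $g_i=|x|^2-\langle b_i,u\rangle$, where $b_1,\dots,b_p$ span a fixed simplex containing $[0,4p+6]^{p-1}$ in its interior. Then $L\le C$.

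Let $Q$ have at most $T/8$ atoms. By Markov's inequality there is an $m$ whose $n'$ scenarios include at most $n'/2$ atoms of $Q$ and have total mass at most $2/M$. Put $j=j_m$, and choose $\mu>0$ with $\sum_i\mu_ib_i=(2+4w_m)u_m$. Up to a constant,

$$g_\mu=|y-y_m|^2+2w_m\pi_m(y)+|t|^2 .$$

For large $R$ the minimizer of $g_\mu+QE_j$ has $y\in Y_j$, where $\pi_m\ge0$. Bound $QH_j^\sharp$ from below by keeping only the terms with index $m$ and dropping their positive-part signs. This bound is exact at $y=y_m$. Its coefficient of $\pi_m$ is at least $-12a^2n'/h^2=-3/4$, whereas $2w_m\ge2$. So the minimizer has $y=y_m$. For every omitted scenario $(m,i)$, the coordinate $t_i$ minimizes $t_i^2-2at_i$ and equals $a$. Thus $|t|\ge h/(4\sqrt2)$.

Now take $\tau=\omega^{-j}$. The terms $E_{j'}$ with $j'<j$ are nonnegative and vanish at this minimizer, so adding them does not move it. The terms with $j'>j$ tend to zero uniformly in $x$ and $Q$ as $\omega\to0$. By (2), $x^Q(\mu,\tau)$ has $|t|\ge h/6$ for small $\omega$. Take $h$ to be a sufficiently large constant multiple of $\varepsilon$, up to rounding, and use (9). □

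In the next two theorems $r=0$, and we may assume that $F$ is a finitely supported distribution $P$. To see this, use Proposition 2 to preserve the means of $\kappa$, of the gradients of the affine objectives, and of $g_i(x,\cdot)$ for $i\le p$ and $x$ in a fine net. The first $p$ expected objectives change by at most twice the mesh. By (2), $\mathsf D(F,P)$ is arbitrarily small.

**Theorem 3** *If $r=0$ and $q\ge2$, then $\mathcal N(n,\varepsilon)\asymp n\varepsilon^{-2}\log(1/\varepsilon)$ for $n\ge20$ and $\varepsilon\le\varepsilon_0$.*

*Proof* *Upper bound.* Let $P$ have $N\ge Cn$ atoms, and let $0<d\le1$. Take a net in $X$ with mesh $d^2/20$ and at most $(C/d^2)^n$ points. For $i\le p$ and net points with $|x-x'|\le2d$, consider the seminorm

$$\Big|\sum_{z\in I}\chi_zP_z\big(g_i(x,z)-g_i(x',z)\big)\Big| .$$

Apply Proposition 3 with $\theta^2=Cn\log(2/d)$, preserving the mean gradients of the affine objectives. For all $\mu$ and all $x,x_0\in X$ at distance $d$, we obtain

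$$\big|(Q-P)\big(g_\mu(x)-g_\mu(x_0)\big)\big|\le Cd\sqrt{n\log(2/d)/N}+d^2/5 .$$

This is less than $d^2$ for $d=C'\sqrt{(n/N)\log(N/n)}$. Then (7) is incompatible with the $P$-optimality of $x_0$, so $\mathsf D(P,Q)\le d$.

Repeat the step while the number of atoms exceeds a target $N$. Each step removes at least an eighth of the atoms, so the errors sum to at most $C\sqrt{(n/N)\log(N/n)}$. This gives the upper bound.

*Lower bound.* For small $a$, a volume argument gives $M\ge(4a)^{-(n-4)/2}$ points in the unit ball of $R^{n-4}$ with mutual distances at least $2\sqrt a$. Lift them to unit vectors $w_m\in R^{n-3}$. Put

$$N=\lfloor na^{-2}\log(1/a)/100\rfloor,\qquad\theta=a\sqrt N .$$

Then $3\le\theta\le\sqrt N/2$ and $Ne^{5\theta^2}\le na^{-n/5}$, while $M\ge(4a)^{-2n/5}$. So assertion 2 of Proposition 5 supplies an array, for all $a$ below an absolute constant.

Let $Y$ be the convex hull of the points $y_m=(m/M,m^2/M^2,w_m)$, and put

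$$H=\max_m\zeta_m(z)\big(t+a+\langle w_m,w\rangle-1\big)_+ .$$

Then $H(y_m,t,z)=\zeta_m(z)(t+a)$. Take $g_i=|x|^2+H^\sharp$ for $i\le p$. The affine objectives are $-y^{(1)}$, $y^{(2)}$, and zero for the rest.

Give the first two affine objectives a large multiple of the weights $(2m/M,1)$. As in Theorem 1, this forces $y=y_m$, and $t$ then satisfies (10). Hence every $Q$ with at most $N$ atoms has error at least $a/8$. Take $a=C\varepsilon$. □

**Theorem 4** *Let $r=0$, $q\le1$, $k=p-1+2q$, $n\ge n_0$ and $\varepsilon\le\varepsilon_0$. Then the following hold.*

1. *For $k\le3$,*
$$\mathcal N(n,\varepsilon)\asymp qn+\min\Big\{n^{\frac{k+4}{2k+4}}\varepsilon^{-\frac{3k}{k+2}},\ \varepsilon^{-2}\Big\}.$$
2. *For $k=4$,*
$$c(qn+\varepsilon^{-2})\le\mathcal N(n,\varepsilon)\le C\big(qn+\varepsilon^{-2}(\log^*n)^2\big).$$
3. *For $k\ge5$,*
$$\mathcal N(n,\varepsilon)\asymp qn+\varepsilon^{-2}\log(1/\varepsilon).$$

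*Proof* Put $e_N=n^{-1/6}(n/N)^{(k+2)/(3k)}$. The equation $e_N=\varepsilon$ gives the first term of the minimum in assertion 1.

*Upper bounds.* We verify (5) for three choices of levels.

(a) For $N\ge n/c_0$ take $\delta_j=4^{-j}(n/(c_0N))^{2/k}$. Then $\iota=0$, and the left side of (5) is at most $Cn^{1/4}\sqrt{d\delta_0}$. So $d=Ce_N$ is admissible.

(b) Take $\delta_0=N^{-2/k}$, $\delta_1=N^{-3}$ and $d\ge N^{-1/2}$. Then $J\le1$, and the left side is at most $2d+\sqrt{3d\min\{d,\delta_0\}\log N}$. So $d=C/\sqrt N$ is admissible for $k\le3$, and $d=C\sqrt{\log N/N}$ is admissible for all $k$.

(c) For $k=4$ take $\delta_j=N^{-1/2}/t_j$. Here $t_0=1$, $t_{j+1}=4^{t_j}$ while $t_j<\sqrt n$, and $t_{j+1}=4t_j$ afterwards. Let $d\ge N^{-1/2}$. Each of the $O(\log^*n)$ steps of the first kind contributes at most $Cd$. The remaining steps contribute at most

$$d\sum_j\Big(n^{1/4}t_j^{-1/2}+\sqrt{\log(4t_j)/t_j}\Big)\le Cd .$$

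So $d=CN^{-1/2}\log^*n$ is admissible.

Iterate Proposition 7 down to a target $N\ge C(1+qn)$, summing the errors as in Theorem 3. Choice (a) also requires $N\ge Cn$. This costs nothing: if the first term of the minimum is the smaller one, then $\sqrt n\,\varepsilon^3\le1$, and so that term is at least $n$.

*Lower bound $qn$.* Let $q=1$, and let $X$ be the unit ball. Take $g_i=|x|^2$ for $i\le p$ and $g_l=\langle z,x\rangle$, with $P$ uniform on the vertices of a regular simplex centred at 0. Then $\mathcal X(P)=\{0\}$. Every $Q$ with at most $n$ atoms has nonzero mean, and hence an efficient point of norm 1.

*Choice of arrays.* Let $N$ be large. In each case $h$ is a power of $1/2$ and $M=h^{-k}$.

For $k\le4$ put $n'=\min\{\lfloor n/2\rfloor,N\}$, and take the largest $h$ with $n'M\ge16KN$. Use assertion 1 of Proposition 5 with

$$b=\big\lfloor\min\{(n'h^{2-2k})^{2/3},M/K\}\big\rfloor\ge1,\qquad a=\frac{\sqrt b}{n'M},\qquad\bar\sigma=\frac{256Kb}M .$$

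Then $T\ge8N$ and $n'M\le CN$. Moreover,

$$a\bar\sigma\le Ch^2,\qquad a\le h^{(k+2)/3},\qquad a\sqrt{n'}\le1 .$$

For the index $m$ supplied by Proposition 5, any $t$ satisfying (10) has

$$|t|\ge ca\sqrt{n'}\ge c\min\big\{(n')^{-1/6}h^{(k+2)/3},(n'M)^{-1/2}\big\}\ge c\min\{e_N,N^{-1/2}\}. \tag{12}$$

For $k\ge5$ put $n'=1$, $\theta=\sqrt{\log N}/10$, $a=\theta/\sqrt N$ and $\bar\sigma=2$, and choose $h$ with $a\le h^2<4a$. Then $M\ge N^{6/5}\ge KNe^{5\theta^2}$. Assertion 2 of Proposition 5 supplies an $m$ for which (10) gives

$$|t|\ge c\sqrt{\log N/N}. \tag{13}$$

By (9), (12) and (13), it remains to construct problems with $L\le C$ that have a $Q$-efficient point satisfying (10) whenever $\sigma_m\le\bar\sigma$. For $k\ge2$, the numerical conditions of Proposition 8 hold.

*The case $q=0$, $k\ge2$.* Apply Proposition 8 to the grid $\{h,2h,\dots,1\}^{p-1}$. Put $g_i=g-\langle b_i,U\rangle$, where $b_1,\dots,b_p$ span a fixed simplex containing $[0,6B]^{p-1}$ in its interior. Each vector $6BU_m$ equals $\sum_i\mu_ib_i$ for some $\mu>0$, as required.

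*The case $q=1$.* Order the centres $c_1,\dots,c_{h^{-2}}$ of the dyadic squares of side $h$ in $[0,1]^2$ along Hilbert's curve. The curve is Hölder continuous with exponent $1/2$, so $|c_i-c_j|^2\le C_0h^2|i-j|$. Lift these points to

$$V_j=\Big(c_j,\ \sqrt{R_0^2+(C_0+2)jh^2-|c_j|^2}\Big)\in R^3 .$$

For a large absolute constant $R_0$, the third coordinates differ by at most $h\sqrt{|i-j|}$. Hence, for $i<j$,

$$2\langle V_i,V_j-V_i\rangle=|V_j|^2-|V_i|^2-|V_j-V_i|^2\ge h^2 .$$

Define the convex function

$$\psi(V)=\max_j\omega^j\big(\langle V_j,V_j-V\rangle+h^2/2\big).$$

At $V_j$ the terms with $i<j$ are nonpositive, and those with $i>j$ are at most $C\omega^{j+1}$. For small $\omega>0$ the $j$-th term is therefore maximal, and $-\omega^jV_j\in\partial\psi(V_j)$.

Apply Proposition 8 to the $h^{-k}$ points $U_m=(u,V_j)$ with $u\in\{h,2h,\dots,1\}^{p-1}$. Decrease $\omega$ so that $|\psi|\le1/2$ on $Y$. Add a variable $v$ with $\psi(V)\le v\le1$, and put

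$$g_i=g-\langle b_i,u\rangle+v^2\ \ (i\le p),\qquad g_l=v,$$

with $b_i$ as before. For $\tau=6B\omega^{-j}-2\psi(V_j)>0$ we have

$$v^2+\tau v\ge\text{const}-6B\langle V_j,V\rangle,$$

with equality at $V=V_j$, $v=\psi(V_j)$. Together with a suitable $\mu>0$, this weight selects the minimizer of Proposition 8. The dimension used is $3p+7+n'\le n$.

*The case $k=1$.* Here $p=2$ and $q=0$. Let $Y=[0,1]$ and $u_m=mh$, and put

$$\psi_z(u)=\frac{2a}h\sum_{m:\,\zeta_m(z)\ne0}\big(|u-u_m-h/2|+|u-u_m+h/2|\big).$$

Since $ab\le h$, this function is $4K$-Lipschitz. Let $\alpha_{z,m}$ be its tangent at $u_m$, and define

$$H=\max_m\{\alpha_{z,m}(u)+\langle\zeta_m(z),t\rangle\},\qquad g=H^\sharp+u^2+|t|^2 .$$

Let $m'\ne m$. If $\zeta_m(z)$ or $\zeta_{m'}(z)$ is nonzero, then $\psi_z$ has a kink between $u_m$ and $u_{m'}$, at distance at least $h/2$ from both, with slope jump at least $4a/h$. So $\psi_z(u_m)-\alpha_{z,m'}(u_m)\ge2a$. If both vanish, this difference is nonnegative by convexity. Hence the $m$-th term of $H$ is maximal at $u_m$, and minimizing $Qg(u_m,\cdot)$ gives (10).

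Finally, $u\mapsto\min_tQg(u,t)$ is convex and $(8K+2)$-Lipschitz. With $g_{1,2}=g\pm(8K+3)u$, every $u_m$ is therefore optimal for some positive weight. □

*Remark 1* The lower bounds are not caused by restricting $G$ to the support of $F$. Place the scenarios of any example at consecutive integers, and interpolate the integrands linearly in $z$. A distribution with $N$ atoms anywhere in the resulting interval then acts like one with at most $2N$ original scenarios.

## 5 Applications: two special examples

1. *Portfolio selection.* Let $X=\{x\ge0:\sum_ix_i\le1\}$, and let $\xi$ be the vector of returns. The first objective is the expected shortfall below a target $b$ plus a concentration penalty. The second is the negative expected return:
$$g_1=(b-\langle z,x\rangle)_++\rho|x|^2,\qquad g_2=-\langle z,x\rangle .$$
The type is $(1,1,0)$, with $L=2\rho+\mathsf E_F|\xi|$. By Theorem 4, $O(n+\min\{n^{3/4}\varepsilon^{-3/2},\varepsilon^{-2}\})$ scenarios reproduce the set of efficient portfolios within $\varepsilon L/\rho$. This covers every return distribution with finite mean, including stable laws with index in $(1,2)$.

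2. *Production planning near a reference plan.* Let $g_1=|x-x^0|^2$ with $x^0\in X$, and let $g_2$ be a convex two-stage cost satisfying A.1. The type is $(1,0,1)$, and the efficient set is the entire regularization path, including arbitrarily weak regularization. By Theorem 2, $O(n\varepsilon^{-2})$ scenarios preserve it within $2\varepsilon\operatorname{diam}X$, whatever the size and conditioning of the second stage. The planning example of Kaňková (2016) has several separate recourse costs. By Theorem 1, no guarantee for several such costs can follow from their convexity alone, even after a strongly convex objective is added.

## 6 Conclusion: discussion

Under A.1–A.3, in sufficiently large dimension and for small errors, a number of scenarios independent of the problem suffices exactly when the objectives not assumed strongly convex are all affine, or when there is only one of them. In these cases chosen scenarios work even where sampling is inconsistent.

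Several questions remain open.

- For the types $(5,0,0)$ and $(3,1,0)$, the upper and lower bounds differ by a factor of at most $(\log^*n)^2$.
- The lower bounds need a minimal dimension, and smaller dimensions may allow better rates.
- We do not give a polynomial-time implementation of Proposition 7.
- Strong convexity is assumed for the integrands, not only for their means, and $X$ does not depend on $F$. Models with fixed recourse have additional structure, and Theorem 1 does not decide whether it restores a finite bound.
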